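# A short proof of the separation theorem for complex-valued ICA based on two generalized covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ollila, Oja and Koivunen (2008) proved that a scatter matrix and a spatial scatter matrix, both with the IC-property, give a separating matrix for complex-valued independent component analysis (ICA), provided that the two matrices exist and the resulting eigenvalues are distinct. A shorter, self-contained proof is given here. The second matrix is evaluated in two ways at the estimated sources, and the two values are compared entry by entry. This single comparison yields the separation theorem, the recovery of every source with a simple eigenvalue when other eigenvalues are tied, and the explicit form of the eigenvalue decomposition. No uniqueness theorem for eigenvectors and no block decomposition is needed. As in the original theorem, the second matrix need only be unitary equivariant.

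## 1. Introduction

In independent component analysis (ICA) one observes a linear mixture $\mathbf z=A\mathbf s$ of independent sources and looks for a matrix $W$ that undoes the mixing; see Comon (1994) and Hyvärinen et al. (2001). The FOBI method of Cardoso (1989) whitens $\mathbf z$ with the covariance matrix and then rotates it to the eigenvectors of a fourth-order moment matrix. For real-valued data, Oja et al. (2006) replaced these two matrices by general scatter matrices that are diagonal under independence. Nordhausen and Ruiz-Gazen (2022) review the later developments, and Heinonen and Virta (2026) give a recent application.

Ollila et al. (2008) treated complex-valued data and required only unitary equivariance of the second matrix. Their main result (Theorem 1 with Corollaries 1 and 2) is that the resulting method, called DOGMA, recovers every source whose eigenvalue is simple. Their proof has three stages. The whitened data are shown to follow a new ICA model, whose mixing matrix is unitary after rescaling. One particular eigenvalue decomposition (EVD) is built from this model. Uniqueness properties of the EVD then relate that decomposition to the one computed by the algorithm, with a separate block-matrix argument for tied eigenvalues. The same route through the whitened model is used for FOBI by Miettinen et al. (2015, Section 5.2).

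In this paper we work directly with the product $WA$, which is the matrix that the theorem is about. After its columns are rescaled, its entries $g_{ij}$ satisfy
$$(\lambda_i-\delta_j)\,g_{ij}=0,$$
where $\lambda_i$ is the eigenvalue attached to the $i$th output and $\delta_j$ the one attached to the $j$th source. Deriving this takes two displayed lines, and all three statements of Ollila et al. are read off from them.

The ingredients are classical. That whitening leaves only a unitary factor undetermined goes back at least to Cardoso (1989). The product $WA$ is central in Cardoso and Laheld (1996). Comparing entries is the textbook way to find the matrices that commute with a diagonal matrix (Horn and Johnson, 1985). Closest to our point of view is Lemma 3.3 of Lietzén et al. (2021), which describes the solutions through $WA$ for a covariance and an autocovariance matrix with distinct eigenvalues. Our contribution is a more economical proof of the theorem in its full generality, and Section 4.3 states what is and is not saved.

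Sections 2 and 3 fix the model and the definitions. Section 4 recalls the method, states the results and compares the proofs. Section 5 concludes, and the proofs are in the Appendix.

## 2. Complex-valued ICA model

A random vector $\mathbf z\in\mathbb C^d$ follows the *ICA model* if
$$\mathbf z=A\mathbf s,$$
where $A\in\mathbb C^{d\times d}$ is non-singular and the components $s_1,\dots,s_d$ of $\mathbf s$ are mutually independent. The order, scales and phases of the sources cannot be identified, so the goal is formulated as follows.

**Definition 1.** A square matrix is an *ambiguity matrix* if each of its rows and columns contains exactly one non-zero entry. A matrix $W$ is a *separating matrix* if $WA$ is an ambiguity matrix.

## 3. Generalized covariance matrices

We use the notions of Ollila et al. (2008). Let $C(\mathbf x)$ be a positive definite hermitian $d\times d$ matrix that depends only on the distribution of $\mathbf x$. It need not exist for every distribution. The superscript $H$ denotes the conjugate transpose.

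**Definition 2.** Consider the condition that, whenever $C(\mathbf x)$ exists, so does $C(M\mathbf x)$, and
$$C(M\mathbf x)=M\,C(\mathbf x)\,M^H. \tag{1}$$
The functional $C$ is a *scatter matrix* if this holds for all non-singular $M$ (affine equivariance). It is a *spatial scatter matrix* if this holds for all unitary $M$ (unitary equivariance).

**Definition 3.** The functional $C$ has the *IC-property* if $C(\mathbf x)$ is diagonal whenever it exists and $\mathbf x$ has independent components.

For centered vectors, the covariance matrix $E[\mathbf x\mathbf x^H]$ is a scatter matrix, the kurtosis matrix $E[\|\mathbf x\|^2\mathbf x\mathbf x^H]$ is a spatial scatter matrix, and both have the IC-property. This is the pair used by FOBI.

## 4. Separation by a pair of generalized covariance matrices

### 4.1. DOGMA method

From now on, $C_1$ is a scatter matrix and $C_2$ is a spatial scatter matrix, both with the IC-property.

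**Algorithm** (Ollila et al., 2008).

(a) Choose $B$ with $B^HB=C_1(\mathbf z)^{-1}$, or equivalently $B\,C_1(\mathbf z)B^H=I$. Put $\mathbf v=B\mathbf z$.

(b) Choose an EVD $C_2(\mathbf v)=U\Lambda U^H$, with $U$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

(c) Put $W=U^HB$ and $\hat{\mathbf s}=W\mathbf z$.

Everything below holds for all choices in steps (a) and (b).

### 4.2. The separation theorem

Define the source scales, the standardized sources and their second matrix by
$$D=C_1(\mathbf s)^{1/2},\qquad \mathbf y=D^{-1}\mathbf s,\qquad \Delta=C_2(\mathbf y)=\operatorname{diag}(\delta_1,\dots,\delta_d). \tag{2}$$
The IC-property of $C_1$ makes $D$ diagonal with positive entries. Hence $\mathbf y$ has independent components, and the IC-property of $C_2$ makes $\Delta$ diagonal. The assumptions below are labelled to match Ollila et al. (2008).

**Theorem 1.** *Let $\mathbf z=A\mathbf s$ follow the ICA model, and suppose that*

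**A8′:** *the matrices $C_1(\mathbf z)$ and $C_2(\mathbf v)$ used by the algorithm exist.*

*Then the matrices in (2) exist, $G=(g_{ij})=WAD$ is unitary, and*
$$(\lambda_i-\delta_j)\,g_{ij}=0\qquad\text{for all } i,j. \tag{3}$$
*Moreover:*

(i) *$W$ is a separating matrix provided that*

**A9:** *$\delta_1,\dots,\delta_d$ are distinct.*

(ii) *If $\delta_j\ne\delta_k$ for all $k\ne j$, then exactly one index $i$ has $\lambda_i=\delta_j$, and $\hat s_i$ is a non-zero multiple of $s_j$. The other $\delta_k$ may be tied in any way.*

(iii) *$BAD$ is unitary and $C_2(\mathbf v)=(BAD)\,\Delta\,(BAD)^H$. Thus $C_2(\mathbf v)$ has an EVD with eigenvector matrix $BA\,C_1(\mathbf s)^{1/2}$ and eigenvalue matrix $C_2\big(C_1(\mathbf s)^{-1/2}\mathbf s\big)$.*

**Remark 1.** Parts (i), (ii) and (iii) are, in this order, Corollary 1, Corollary 2 and Theorem 1 of Ollila et al. (2008). Their Assumption A8 asks that $C_1(\mathbf s)$ and $C_2(\mathbf s)$ exist. Assumption A8′ is no further restriction, since it says only that the algorithm can be run, which their statements presuppose.

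**Remark 2.** Independence and the IC-property are used only to make $D$ and $\Delta$ diagonal. Theorem 1 therefore holds for any random vector $\mathbf s$ for which these two matrices are diagonal. In particular, it covers functionals that have the IC-property only at centered, or only at symmetric, distributions, when the sources are of that kind.

By Remark 2, the output $\hat{\mathbf s}$ can itself play the role of the sources. This gives ICA-equivariance (cf. Theorem 2 of Ollila et al., 2008) as a by-product.

**Corollary 1.** *Let $\mathbf z$ have any distribution, for instance the empirical distribution of a sample, and let $Q$ be non-singular. Let $W$ and $W'$ be outputs of the algorithm at $\mathbf z$ and at $Q\mathbf z$. If the eigenvalues $\lambda_1,\dots,\lambda_d$ computed at $\mathbf z$ are distinct, then $W'$ equals $WQ^{-1}$ up to left multiplication by an ambiguity matrix.*

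### 4.3. Comparison with earlier proofs

The original proof is already short, so the saving is modest. The equivariance calculations (A.1) and (A.2) below are in substance those of Ollila et al. (2008), and part (iii) taken alone is not made appreciably easier. The difference is that we carry them out at the output $\hat{\mathbf s}$ instead of at the whitened vector $\mathbf v$. This removes three steps from the proof of separation.

1. No ICA model is set up for $\mathbf v$, and no second EVD has to be constructed. Parts (i) and (ii) do not use part (iii).
2. Uniqueness of the EVD is not invoked, and its phase and permutation ambiguities need not be carried from $U$ to $U^{-1}$ and on to $W$. The comparison of entries that underlies this uniqueness is made directly on $WAD$, where it takes one line.
3. Ties require no partitioning of $W$, $U$ and $A^{-1}$. The original argument is written out for one repeated eigenvalue, whereas (3) covers all patterns of ties at once.

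Another short argument uses the eigenvectors of $C_1(\mathbf z)^{-1}C_2(\mathbf z)$ (Parra and Sajda, 2003; Tyler et al., 2009, Section 5.2). It rests on the identity $C_2(A\mathbf s)=A\,C_2(\mathbf s)A^H$, which also holds in the setting of Lietzén et al. (2021). A spatial scatter matrix need not satisfy this identity, and the kurtosis matrix does not. To reach Theorem 1 in that way, one would first replace $C_2(\mathbf z)$ by $B^{-1}C_2(B\mathbf z)(B^{-1})^H$. One would then check that this functional does not depend on the choice of $B$, is affine equivariant and has the IC-property. The proof given here needs no such reduction.

## 5. Conclusions

In the ICA model, whenever the DOGMA algorithm can be run with two matrices having the IC-property, a source contributes to an output only if the two carry the same eigenvalue. This is the content of (3). Complete separation under A9 and the recovery of sources with simple eigenvalues follow at once. The argument uses nothing specific to complex numbers, so it also applies to real-valued data, with orthogonal matrices in place of unitary ones.

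## Appendix. Proofs

**Proof of Theorem 1.** By affine equivariance, $C_1(\mathbf s)$ exists and $C_1(\mathbf z)=AD^2A^H$. Step (a) then gives
$$GG^H=W\,C_1(\mathbf z)\,W^H=U^HU=I. \tag{A.1}$$
Thus $\hat{\mathbf s}=U^H\mathbf v=G\mathbf y$ with both $U^H$ and $G$ unitary. By unitary equivariance, $C_2$ exists at $\hat{\mathbf s}$ and at $\mathbf y$, and
$$\Lambda=U^HC_2(\mathbf v)\,U=C_2(\hat{\mathbf s})=G\Delta G^H. \tag{A.2}$$
Hence $\Lambda G=G\Delta$, and the $(i,j)$ entry of this equation is (3).

(i) Under A9, each $\lambda_i$ equals at most one $\delta_j$, so by (3) each row of $G$ has at most one non-zero entry. Being non-singular, $G$ is an ambiguity matrix, and so is $WA=GD^{-1}$.

(ii) Column $j$ of $G$ is non-zero, so by (3) some $i$ has $\lambda_i=\delta_j$. For any such $i$, (3) gives $g_{ik}=0$ for all $k\neq j$. The rows of $G$ are orthonormal, so there is only one such $i$, and $\hat s_i=g_{ij}s_j/D_{jj}$ with $|g_{ij}|=1$.

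(iii) The matrix $BAD=UG$ is unitary, and (A.2) says that $C_2(\mathbf v)=(UG)\Delta(UG)^H$. □

**Proof of Corollary 1.** By (1), $C_1(\hat{\mathbf s})=W\,C_1(\mathbf z)W^H=I$ and $C_2(\hat{\mathbf s})=U^HC_2(\mathbf v)U=\Lambda$. By Remark 2, Theorem 1(i) applies to the mixture $Q\mathbf z=(QW^{-1})\hat{\mathbf s}$, with $D=I$ and $\Delta=\Lambda$. Hence $W'QW^{-1}$ is an ambiguity matrix. □
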